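# The Margin Threshold of Dual Online Learning for Low Rank Bilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online algorithm of Wu & Sun (2015) and the rank $k$ extension they propose, which predicts with an exact rank $k$ truncation of the accumulated updates. Suppose the examples have Frobenius norm at most 1 and margin $\gamma$ with respect to the trace norm. We show that the worst case number of mistakes, over all matrix sizes, is finite exactly when $\gamma>\max\{1/3,1/(2\sqrt k)\}$. Raising the rank beyond 3 therefore does not lower the threshold, even if a rank 1 separator exists. For $k\ge3$ and $\gamma>1/3$, the worst case number of mistakes is $\exp\big(\pi/(3\sqrt{\gamma-1/3})\big)$, up to absolute constant factors. For $k\geq 3$ and $\gamma<1/3$, we construct a finite training set which no rank $k$ truncation of a linear combination of its examples separates.

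## 1. Introduction

The perceptron makes at most $1/\gamma^2$ mistakes on unit norm examples with margin $\gamma$ (Novikoff, 1962). When the features are matrices, one often wants a weight of low rank as well. Wu & Sun (2015) obtain such a weight from the dual of a rank constrained SVM. Their algorithm sums the perceptron updates and predicts with the leading singular pair of the sum. They prove a regret bound under a large margin condition, and leave two directions open: models of rank $k>1$, and other conditions that control the singular value gap.

Since the full rank version is the perceptron, one might expect the required margin to vanish as $k$ grows. We show that it does not. Throughout, examples have Frobenius norm at most 1, truncations are exact, and the matrix size is unrestricted.

First, we find the threshold on the trace norm margin for every rank. It is $1/2$ for $k=1$, $1/\sqrt8$ for $k=2$, and $1/3$ for all $k\ge3$. In the last case, no other choice of dual variables lowers it.

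Second, for $k\ge3$ we determine the worst case number of mistakes above the threshold, up to absolute constant factors. It grows faster than every power of $1/(\gamma-1/3)$.

Third, we consider separators of rank $r$, with the margin measured in the Frobenius norm. As $k\to\infty$, the threshold tends to an explicit function of $r/k$ with values between $1/3$ and $1/2$.

## 2. Related Work

The closest result is Corollary 6 of Wu & Sun (2015). It treats $k=1$ and assumes $\gamma>M_2/2$, where $M_2$ bounds the Ky Fan 2-norm of the examples. The bound grows with the matrix size. We show that the constant $1/2$ in this condition cannot be reduced, and that the condition does not ensure convergence for $k\ge4$.

The same dual construction has been studied for sparse vectors. Pilanci et al. (2015) characterize when the associated relaxation is exact. Liu et al. (2017) analyze dual iterative hard thresholding, and recover the support under a gap assumption at the optimum. We derive the gaps we need from the margin. For primal hard thresholding, enlarging the rank is a known remedy for poor conditioning (Jain et al., 2014). Section 4.3 contrasts this with the dual algorithm.

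Updating a dense weight while predicting with its projection is also called straight-through training. Bai et al. (2019) relate it to lazy projection and give a nonconvergent example for binary weights. Mohamed et al. (2024) analyze a sparse variant under restricted isometry. Warmuth & Vishwanathan (2005) prove sample size lower bounds for weights in the span of the examples, without truncation. We know of no earlier source for the threshold $1/3$ or for the growth rate above it.

Our upper bounds use the Moreau envelope (Moreau, 1965), and a time weight suggested by the extremal function of Wirtinger's inequality. The lower bound uses slow passage near a vanished fixed point, a mechanism familiar from dynamical systems (Pomeau & Manneville, 1980).

## 3. The Model

### 3.1. Notations

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\langle A,B\rangle=\mathrm{Tr}(A^\intercal B)$. The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. The trace norm is $\sum_i\sigma_i$ and the Ky Fan 2-norm is $\sigma_1+\sigma_2$. The matrix $A\oplus B$ is block diagonal, and projections are orthogonal. Constants in $O(\cdot)$ are absolute. We put
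$$m=k-1,\qquad c=\sqrt{1-\gamma^2}.$$

### 3.2. The Rank $k$ Algorithm

A *truncation* of $\Theta$ is $\sum_{i\le k}\sigma_iu_iv_i^\intercal$ for any SVD of $\Theta$. The conjugate of $\frac12\|W\|^2$, restricted to rank at most $k$, is
$$F_k^*(\Theta)=\tfrac12\sum_{i\le k}\sigma_i^2 .$$
If $\sigma_k>\sigma_{k+1}$, the truncation is unique and equals $\nabla F_k^*(\Theta)$.

The algorithm starts at $\Theta=0$ and predicts with a truncation $W$ of $\Theta$. After a mistake it adds to $\Theta$ the feature difference $X$ between the correct and the predicted label. We call $X$ an example and $\langle W,X\rangle$ its score. As usual for the perceptron, a zero score counts as a mistake. A constant step size does not affect the predictions, and rounds without a mistake change nothing.

Accordingly, a *run* of length $T$ is a sequence $X_1,\dots,X_T$ with $\|X_t\|\le1$ and
$$\langle W_t,X_{t+1}\rangle\le0\qquad(0\le t<T),$$
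where $W_t$ is a truncation of $\Theta_t=X_1+\dots+X_t$. Every run arises in binary classification with the feature map $\Phi(x,\pm1)=\pm x/2$.

Following Wu & Sun, a run has *margin* $\gamma\in(0,1]$ if some $\tilde W$ of trace norm 1 satisfies $\langle\tilde W,X_t\rangle\ge\gamma$ for all $t$. This implies
$$\gamma t\le\sigma_1(\Theta_t)\le\|\Theta_t\|\le t.\tag{1}$$
Let $T_k(\gamma)$ be the supremum of the lengths of such runs, over all matrix sizes.

### 3.3. An Example

Let $k=3$. Consider four $9\times9$ diagonal matrices of unit norm, where the signs stand for $\pm1$:
$$\begin{aligned}
X^{(1)}&=\tfrac13\,\mathrm{diag}(+\,;\ -\,-\,;\ +\,+\,;\ +\,+\,;\ +\,+),\\
X^{(2)}&=\tfrac13\,\mathrm{diag}(+\,;\ +\,+\,;\ -\,-\,;\ +\,+\,;\ +\,+),\\
X^{(3)}&=\tfrac13\,\mathrm{diag}(+\,;\ +\,+\,;\ +\,+\,;\ -\,-\,;\ +\,+),\\
X^{(4)}&=\tfrac13\,\mathrm{diag}(+\,;\ +\,+\,;\ +\,+\,;\ +\,+\,;\ -\,-).
\end{aligned}$$
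The rank 1 matrix $1\oplus0$ has margin $1/3$.

Take any $\Theta=\sum_j\eta_jX^{(j)}$ and put $\tau=\sum_j\eta_j$. The first entry of $3\Theta$ is $\tau$. Its four pairs have values $\tau-2\eta_j$, whose mean is $\tau/2$.

If $\sigma_3>\sigma_4$, the truncation keeps the first entry and one pair, whose value $\theta$ satisfies $|\theta|>|\tau|/2$. Some example has the sign opposite to $\theta$ on that pair. Its score is $(\tau-2|\theta|)/9<0$. Thus the truncation keeps the useful feature, but the retained pair outvotes it.

## 4. Limits of the Dual Algorithm

### 4.1. The Threshold and the Mistake Bound

**Proposition 1 (Threshold).** *Let $\gamma_k=\max\{1/3,1/(2\sqrt k)\}$. Then $T_k(\gamma)$ is finite if and only if $\gamma>\gamma_k$. For $k\le2$ and $\gamma>\gamma_k$, we have $T_k(\gamma)=O((\gamma-\gamma_k)^{-2})$.*

**Proposition 2 (Mistake bound).** *For all $k\ge3$ and $1/3<\gamma\le1$,*
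$$\log T_k(\gamma)=\frac{\pi}{3\sqrt{\gamma-1/3}}+O(1).$$

We prove Proposition 1 in Section 5 and Proposition 2 in Sections 6.1 and 6.2. In both lower bounds $\tilde W$ has rank 1, and the algorithm may use any rule to choose among truncations.

### 4.2. Arbitrary Dual Variables

For a projection $P$ of rank $m$ in $\mathbb R^{4m}$, define
$$X_P=\gamma\oplus\delta(I-2P),\qquad\delta=\frac{c}{2\sqrt m}.$$
These examples have unit norm, and $1\oplus0$ has margin $\gamma$ on them.

**Proposition 3.** *Let $k\ge3$ and $0<\gamma\le1/3$. For every nonzero $\Theta$ in the span of the $X_P$ and every truncation $W$ of $\Theta$, some $P$ has $\langle W,X_P\rangle\le0$. If $\gamma<1/3$, the inequality can be made strict with $P$ taken from a fixed finite set.*

Section 6.3 contains the proof. On this finite training set, every method that truncates a linear combination of the examples fails. This includes other step sizes, exact dual ascent, averaging of $\Theta_t$, and truncating the ordinary SVM solution.

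When $\delta<\gamma$, the examples have $M_2=\gamma+\delta<2\gamma$, so they meet the margin condition of Wu & Sun. This happens, for instance, with $\gamma=0.3$ and any $k\ge4$. On such data the rank 1 algorithm stops after one update, and the perceptron after at most $1/\gamma^2$ updates. The rank $k$ algorithm errs in every pass.

### 4.3. Extensions

We first allow separators of higher rank. For $1\le r\le k$, let $\gamma_{r,k}$ be the supremum of $\inf_t\langle U,X_t\rangle$ over all infinite runs and all $U$ with $\mathrm{rank}(U)\le r$ and $\|U\|=1$. Define
$$\Gamma(q)=\begin{cases}\big(\sqrt{1-q}+\sqrt{4-q}\big)^{-1}&0\le q\le4/5,\\[2pt] \sqrt q/2&4/5\le q\le1.\end{cases}$$

**Proposition 4.** *We have $\frac12\sqrt{r/k}\le\gamma_{r,k}\le\Gamma(r/k)$. If $k\to\infty$ and $r/k\to q$, then $\gamma_{r,k}\to\Gamma(q)$.*

In particular $\gamma_{k,k}=1/2$ for every $k$. The proof is in Section 6.4.

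Next, we note that the barrier at $1/3$ does not come from the rank constraint alone. The following is the usual argument for primal hard thresholding with an enlarged rank (cf. Jain et al., 2014).

Start at $W=0$, and after each mistake replace $W$ by a truncation of $Y=W+\gamma X$. If $d=\|W-\tilde W\|^2\le1$, then $\|Y-\tilde W\|^2\le d-\gamma^2$ and $\|Y\|\le2$. The discarded part $R$ of $Y$ has $\|R\|_2\le2/\sqrt k$. Removing it changes the squared distance by $2\langle R,\tilde W\rangle-\|R\|^2\le4/\sqrt k$. For $k\ge64/\gamma^4$, this algorithm therefore makes at most $2/\gamma^2$ mistakes.

## 5. Analyses

Since $F_k^*$ is not smooth where $\sigma_k=\sigma_{k+1}>0$, we work with its Moreau envelope
$$G_t=\min_Y\ 2F_k^*(Y)+\sqrt t\,\|\Theta_t-Y\|^2\qquad(t\ge1).$$
Pad the matrices with zeros so that there are more than $k$ singular values. Let $\Theta_t=\sum_i\sigma_iE_i$, with $E_i=u_iv_i^\intercal$, be the SVD that defines $W_t$. We often drop the index $t$ and write $X=X_{t+1}$.

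**Proposition 5.** *There are $p_i\in[0,1]$ such that $y_i=\sigma_i/(1+p_i/\sqrt t)$ and $Z=\sum_ip_iy_iE_i$ satisfy the following.*

*(a) $p$ is a convex combination of indicator vectors of sets of $k$ largest entries of $y$.*

*(b) $\|Z\|^2\le\langle Z,W\rangle$.*

*(c) $G_t=\langle Z,\Theta\rangle$, and $\|W\|^2-2t^{3/2}\le G_t\le\|W\|^2$.*

*(d) $G_{t+1}\le G_t+2\langle Z,X\rangle+O(\sqrt t)$.*

*Proof.* Let $f(y)=\max_{|S|=k}\sum_{i\in S}y_i^2$, and let $y$ minimize $f(y)+\sqrt t\|\sigma-y\|^2$. The optimality condition is $\sqrt t(\sigma_i-y_i)=p_iy_i$ with $p$ as in (a). By the inequality $\|\Theta-Y\|\ge\|\sigma(\Theta)-\sigma(Y)\|$ (Mirsky, 1960), the matrix $Y=\sum_iy_iE_i$ attains $G_t$. Moreover $\Theta-Y=Z/\sqrt t$.

Monotonicity of $\partial f$ between $\sigma$ and $y$ gives $\langle W-Z,\Theta-Y\rangle\ge0$, which is (b).

Next, $G_t=\sum_ip_iy_i^2(1+p_i/\sqrt t)=\langle Z,\Theta\rangle$. Also $f(\sigma)\ge G_t\ge f(y)\ge f(\sigma)/(1+t^{-1/2})^2$. Since $f(\sigma)=\|W\|^2\le t^2$, this gives (c).

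Using the same $Y$ at time $t+1$, we get
$$G_{t+1}-G_t\le\sqrt{t+1}\,\|Z/\sqrt t+X\|^2-\|Z\|^2/\sqrt t .$$
As $\|Z\|\le t$, expanding the square proves (d). □

Note that $0\le\sigma_i-y_i\le\sqrt t$ and $\sum_i(\sigma_i^2-y_i^2)\le2t^{3/2}$.

We use two elementary facts repeatedly. Since $\langle W,X\rangle\le0$ and $\|X\|\le1$, any matrix $D$ and any $\xi\ge0$, $w>0$ satisfy
$$2\langle D,X\rangle\le wt+\frac{\|D-\xi W\|^2}{wt}.\tag{2}$$
If $|B_t|=O(t^2)$ and $B_{t+1}\le B_t+\Delta$ with $|\Delta|=O(t)$, then
$$\frac{B_{t+1}}{(t+1)^2}-\frac{B_t}{t^2}\le\frac1t\Big(\frac\Delta t-\frac{2B_t}{t^2}\Big)+O(t^{-2}).\tag{3}$$

**Proposition 6.** *Every run satisfies $\|W_t\|\le t/2+O(\sqrt t)$. Hence $\sigma_k(\Theta_t)\le t/(2\sqrt k)+O(\sqrt t)$.*

*Proof.* By (b), $\|Z-W/2\|^2\le\|W\|^2/4$. Apply (2) with $D=Z$, $\xi=1/2$ and $w=1/4$. With (c) and (d), this gives
$$G_{t+1}\le(1+1/t)G_t+t/4+O(\sqrt t).$$
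Divide by $t+1$ and sum to get $G_t\le t^2/4+O(t^{3/2})$. Then use (c). □

**Proposition 7.** *For $\rho\in[2,4]$, put*
$$\Pi_t=\frac{G_t+\|\Theta_t\|^2/\rho}{t^2},\qquad S_t=\sum_iy_i^2\big[(1-\rho p_i)^2+\rho(4-\rho)p_i\big].$$
*Every run satisfies*
$$\Pi_{t+1}-\Pi_t\le\frac{1-S_t/t^2}{\rho t}+O(t^{-3/2}).$$
*In particular, if $\eta>0$ and $S_t\ge(1+\eta)t^2-O(t^{3/2})$ for $t\ge t_0$, then $T\le t_0e^{O(1/\eta)}$.*

*Proof.* By (b), $\|Z-W\|^2\le\|W\|^2-\|Z\|^2$. By (c), $\langle Z-W,\Theta\rangle\le0$. Therefore
$$\|Z+\Theta/\rho-W\|^2\le\|W\|^2-\|Z\|^2+\|\Theta\|^2/\rho^2.$$
Use (d), then (2) with $D=Z+\Theta/\rho$, $\xi=1$, $w=1/\rho$, and then (3). This gives the stated inequality with
$$\|\Theta\|^2+(2\rho-\rho^2)\|W\|^2+\rho^2\|Z\|^2$$
in place of $S_t$. The two differ by $O(t^{3/2})$. For the last claim, sum over $t\ge t_0$ and use $0\le\Pi_t\le3/2$. □

*Proof of Proposition 1.* Suppose $\gamma>\gamma_k$. By (1) and Proposition 6, we have $y_1>\sigma_{k+1}\ge y_j$ for all $j>k$, once
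$$t\ge t_0=O\Big(\big(\gamma-\tfrac1{2\sqrt k}\big)^{-2}\Big).\tag{4}$$
Then $p_1=1$ by (a). With $\rho=4$, we get $S_t\ge9y_1^2\ge9\gamma^2t^2-O(t^{3/2})$. Proposition 7 yields $T\le t_0e^{O(1/(9\gamma^2-1))}$. For $k\le2$ we have $9\gamma^2\ge9/8$, so $T=O(t_0)$.

Conversely, for $k\ge3$, Proposition 3 gives an infinite run of margin $1/3$.

For any $k$, put $J_1=(I_k\oplus0)/\sqrt k$ and $J_2=(0\oplus I_k)/\sqrt k$, and present
$$(2J_1+J_2)/3,\ J_2,\ J_1,\ J_2,\ J_1,\ \dots\tag{5}$$
The truncations are alternately multiples of $J_1$ and $J_2$, so (5) is an infinite run. The rank 1 matrix $\mathbf 1\mathbf 1^\intercal/(2k)$ has margin $1/(2\sqrt k)$ on it. □

For $k=1$, the run (5) has $\gamma=M_2/2$, so the constant in the condition of Wu & Sun is optimal. If each $J_i$ after the first example is replaced by $(1-\eta)J_i-\eta J_{3-i}$ with small $\eta>0$, the scores after the first round become strictly negative. The margin shrinks only by the factor $1-2\eta$.

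## 6. Proofs

In Sections 6.1 and 6.2, $k\ge3$ and $\epsilon=\gamma-1/3>0$.

### 6.1. The Proof of Proposition 2: Lower Bound

Since $T_k(\gamma)\ge1$, we may assume $\gamma\le0.34$. For $|\psi|\le0.01$, define
$$z=c\sin(\tfrac\pi6+\psi),\qquad s=\tfrac c{\sqrt3}\cos(\tfrac\pi6+\psi),\qquad\beta=\gamma^2/z .$$
Then $z^2+3s^2=c^2$, and
$$0.49c\le z,s\le0.51c,\qquad0.24c\le\beta\le0.27c .$$
Let $\mathcal B$ be the interval of values of $\beta$. We regard $\psi,z,s$ as functions of $\beta\in\mathcal B$.

**The run.** We maintain $\Theta_t=\gamma t\oplus A_t/\sqrt m$, where $A_t$ is symmetric of size $4m$. Its spectrum consists of four levels $\alpha_1\ge\dots\ge\alpha_4$, each repeated $m$ times. Write their mean as $t\beta_t$. The first example sets $A_1=(\max\mathcal B)I$, and has norm less than 1.

Suppose $\beta_t\in\mathcal B$. We check below that
$$-\alpha_4<\alpha_1<\gamma t\sqrt m.\tag{6}$$
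Given (6), every truncation is $W_t=\gamma t\oplus\alpha_1P/\sqrt m$, where $P$ is a rank $m$ projection into the top eigenspace of $A_t$. With $z,s$ evaluated at $\beta_t$, present
$$X_{t+1}=\gamma\oplus\frac{s(I-P)-zP}{\sqrt m}.$$
This example has unit norm, and its score is $\gamma^2t-\alpha_1z\le\gamma^2t-t\beta_tz=0$. It lowers the top level by $z$ and raises the other three by $s$. The matrix $1\oplus0$ has margin $\gamma$ throughout.

To check (6), observe that a level falls only when it is the largest. Hence $\alpha_4\ge0.24c-0.51c=-0.27c$. For $t\ge2$ we have $\alpha_1\ge t\beta_t\ge0.48c$, and at $t=1$ all levels are positive. This proves the left inequality.

By induction, $\alpha_1-\alpha_4\le\max(z+s)\le1.02c$. Therefore
$$\alpha_1\le c\min\{0.27+0.51(t-1),\ 0.27t+1.02\}<ct/2 .$$
Finally $c/2<\sqrt2\gamma\le\sqrt m\gamma$, because $\gamma>1/3$. This proves the right inequality.

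**Its length.** The mean level increases by $(3s-z)/4$ in each round. Thus
$$\beta_{t+1}=\beta_t-\frac{\chi(\beta_t)}{t+1},\qquad\chi(\beta)=\beta-\frac{3s-z}4 .$$
Put $\omega=\sqrt{9\gamma^2-1}$. Since $3s-z=2c\sin(\frac\pi6-\psi)$, we have
$$8z\chi=\omega^2+4c^2\sin^2\psi\geq\omega^2.$$
So $\beta_t$ decreases, and it leaves $\mathcal B$ at a finite time $T$.

The function $\beta-\chi(\beta)$ is increasing. Hence $\chi\ge\frac t{t+1}\chi(\beta_t)$ on $[\beta_{t+1},\beta_t]\cap\mathcal B$, and the integral of $1/\chi$ over this set is at most $1/t$. Summing over $t<T$ gives
$$1+\log T\ge\int_{\mathcal B}\frac{d\beta}{\chi}=\int_{-0.01}^{0.01}\frac{8\gamma^2\cot(\frac\pi6+\psi)}{\omega^2+4c^2\sin^2\psi}\,d\psi .$$
The cotangent is convex on this range, and the denominator is even. The right side is therefore at least
$$\int_{-0.01}^{0.01}\frac{8\sqrt3\,\gamma^2}{\omega^2+4c^2\psi^2}\,d\psi=\frac{4\sqrt3\,\pi\gamma^2}{c\,\omega}-O(1)=\frac\pi{3\sqrt\epsilon}-O(1).$$
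The last step uses $\omega^2=6\epsilon+9\epsilon^2$. □

### 6.2. The Proof of Proposition 2: Upper Bound

Fix a run of length $T$ and margin $\gamma$. Since $1/3>1/\sqrt{12}$, (4) shows that $p_1=1$ for all $t$ above an absolute constant. We consider only such $t$. Take $\Pi_t$ with $\rho=4$, and define the bounded quantities
$$x_t=\sigma_1^2/t^2\ge\gamma^2,\qquad a_t=\Pi_t-\tfrac54x_t .$$

**Step 1: the part below the leading singular value.** Let a prime denote removal of the $E_1$ term. We claim that for $\xi\in[3/4,5/4]$,
$$\|Z'+\Theta'/4-\xi W'\|^2\le K(\xi)\,a_tt^2+O(t^{3/2}),\tag{7}$$
where $K(\xi)=\frac12(\xi^2-\xi+1)+(\xi-1)^4$.

Put $b=\|W'\|$ and $R=\|\Theta'\|$, so that $\langle W',\Theta'\rangle=b^2$. In the rest of this step we omit errors of order $t^{3/2}$. By Proposition 5 and $p_1=1$,
$$\langle Z',\Theta'\rangle=b^2,\qquad\langle Z',W'\rangle\ge\|Z'\|^2,\qquad a_tt^2=b^2+R^2/4 .$$
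So the left side of (7) is at most
$$-(2\xi-1)\|Z'\|^2+\frac{R^2}{16}+\Big(\xi^2-\frac\xi2+\frac12\Big)b^2 .$$
For every $\alpha$, expanding $\|Z'-\alpha\Theta'\|^2\ge0$ gives $\|Z'\|^2\ge2\alpha b^2-\alpha^2R^2$. With $\alpha=\frac14+\frac{(\xi-1)^2}{8\xi-4}$, the bound becomes
$$\frac{\xi^2-\xi+1}2\Big(b^2+\frac{R^2}4\Big)+\frac{(\xi-1)^4}{8\xi-4}\cdot\frac{R^2}4 .$$
This proves (7).

**Step 2: the leading singular value separates.** Take $D=Z+\Theta/4$. The $E_1$ coefficient of $D-W$ is $\sigma_1/4+O(\sqrt t)$. By (7) and $x_t\ge1/9$,
$$\frac{\|D-W\|^2}{t^2}\le\frac{a_t}2+\frac{x_t}{16}+O(t^{-1/2})\le\frac{\Pi_t}2-\frac1{16}+O(t^{-1/2}).$$
Now apply (d), (2) with $\xi=1$ and $w=7/25$, and (3). We obtain
$$\Pi_{t+1}-\Pi_t\le-\frac3{14t}(\Pi_t-0.265)+O(t^{-3/2}).$$
Hence $\Pi_t\le0.265+O(t^{-3/14})$. For $t$ above an absolute constant, it follows that $\frac54(\sigma_1^2+\sigma_2^2)\le0.27t^2$. Together with $\sigma_1^2\ge t^2/9$, this gives
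$$\sigma_1^2-\sigma_2^2\ge t^2/200 .$$

Let $M=\Theta_{t+1}^\intercal\Theta_{t+1}-\Theta_t^\intercal\Theta_t$, so that $\|M\|_2\le3t$. A unit vector $v$ at angle $\vartheta$ to $v_1$ satisfies
$$\|\Theta_{t+1}v\|^2\le\sigma_1^2+v_1^\intercal Mv_1-\frac{t^2\sin^2\vartheta}{200}+6t|\sin\vartheta|,$$
with equality at $v=v_1$. The last two terms sum to at most 1800. Therefore
$$\big|\sigma_1(\Theta_{t+1})^2-\sigma_1^2-2\sigma_1\langle E_1,X\rangle\big|=O(1).\tag{8}$$

**Step 3: a family of potentials.** For $\lambda$ near zero, set
$$\xi=1-\frac\lambda4,\qquad w=\frac{K(\xi)}{2-\lambda},\qquad g=\xi+w .$$
By (d) and (8), the increment of $t^2(a_t+gx_t)$ is at most $2\langle D,X\rangle+O(\sqrt t)$, where now
$$D=Z+\Theta/4+(g-\tfrac54)\sigma_1E_1 .$$
The $E_1$ coefficient of $D-\xi W$ is $w\sigma_1+O(\sqrt t)$. So (2), (3) and (7) give
$$(a_{t+1}+gx_{t+1})-(a_t+gx_t)\le\frac{w-\lambda a_t-(2\xi+w)x_t}t+O(t^{-3/2}).\tag{9}$$

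**Step 4: weighting the rounds.** Put $L=\log T$ and $\kappa=\pi/L$. Let $u_0$ be a large absolute constant. We may assume $L>3u_0$. On $\mathcal I=[u_0,L-u_0]$, define
$$\phi(u)=\sin^2(\kappa u),\qquad\lambda(u)=\frac{d\log\phi}{du}=2\kappa\cot(\kappa u).$$
We have $|\lambda|\le2/\min\{u,L-u\}$ and $d\lambda/du=-2\kappa^2-\lambda^2/2$. For large $u_0$, it follows that on $\mathcal I$,
$$|dg/du|\le1,\qquad2\xi+w-1-\lambda g\ge0 .$$

Evaluate all these functions at $u=\log t$, and put
$$d_t=x_t-\gamma^2\ge0,\qquad\Psi_t=\phi\cdot(a_t+gd_t),\qquad H(\lambda)=w-(2\xi+w)\gamma^2 .$$
From $t$ to $t+1$, the weight $\phi$ is multiplied by $1+\lambda/t+O(t^{-2})$. Also $g$ grows by at most $1/t$, and $d_{t+1}=d_t+O(1/t)$. Hence (9) gives
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le\frac\phi t\big[H-(2\xi+w-1-\lambda g)d_t\big]+O(\phi t^{-3/2})\\&\le\frac{\phi H}t+O(\phi t^{-3/2}).\end{aligned}$$

Sum over the steps with $[\log t,\log(t+1)]\subset\mathcal I$. At both ends $|\Psi_t|=O(\kappa^2)$. Since $\phi\le\kappa^2\log^2t$, the error terms sum to $O(\kappa^2)$, and so does the error in replacing the sum by an integral. Thus
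$$\int_{\mathcal I}\phi\,H(\lambda)\,du\ge-O(\kappa^2).\tag{10}$$

The reflection $u\mapsto L-u$ preserves $\phi$ and negates $\lambda$, so only the even part of $H$ contributes. The even part of $\xi$ is 1, and that of $w$ is
$$\tfrac14+\tfrac3{64}\lambda^2+O(\lambda^4)\ge\tfrac14 .$$
Using $\gamma^2\ge\frac19+\frac23\epsilon$, the even part of $H$ is at most $\frac1{24}\lambda^2+O(\lambda^4)-\frac32\epsilon$. Moreover,
$$\int_{\mathcal I}\phi\ge\frac L2-O(\kappa^2),\qquad\int_{\mathcal I}\phi\lambda^2\le2\kappa^2L,\qquad\int_{\mathcal I}\phi\lambda^4\le4\kappa^2\int_{\mathcal I}\lambda^2=O(\kappa^2).$$
Substituting into (10) gives $\frac34\epsilon L\le\frac1{12}\kappa^2L+O(\kappa^2)$. Equivalently,
$$9\epsilon\le\frac{\pi^2}{L^2}\big(1+O(1/L)\big).$$
Therefore $L\le\pi/(3\sqrt\epsilon)+O(1)$. □

### 6.3. The Proof of Proposition 3

Every matrix in the span has the form $\Theta=\gamma\tau\oplus A$, with $A$ symmetric and $\mathrm{Tr}A=2m\delta\tau$. Let $V$ be the span of the $k$ right singular vectors that define $W$. It is invariant under $\Theta^2$. Let $e$ be the first coordinate vector.

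We first find an orthonormal basis $w_1,\dots,w_m,v$ of $V$, made of eigenvectors of $\Theta^2$, such that $w_i\perp e$ and

(i) $v=e$, or (ii) $\|\Theta v\|=\sigma_k$.

If $V\perp e$, take $v=v_k$. Otherwise let $v$ be the normalized projection of $e$ on $V$, which is an eigenvector of $\Theta^2$ with eigenvalue $(\gamma\tau)^2$. If $v\ne e$, the same eigenvalue occurs on $V^\perp$, so it equals $\sigma_k^2$. In each case, take the $w_i$ to be an eigenbasis of $V\cap v^\perp$.

Split $w_i=w_i^++w_i^-$ along the positive and nonpositive spectral subspaces of $A$, and put $\theta_i=\|Aw_i\|$. Then $Aw_i=\theta_i(w_i^+-w_i^-)$. Choose $P$ of rank $m$ whose range contains every $w_i^+$ and is orthogonal to every $w_i^-$. This is possible because the two families span orthogonal subspaces of $\mathbb R^{4m}$, each of dimension at most $m$. We obtain
$$\langle W,X_P\rangle=\langle\Theta v,X_Pv\rangle-\delta\sum_i\theta_i .$$

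In case (i), the $\theta_i$ are the $m$ largest singular values of $A$, so $\sum_i\theta_i\ge|\mathrm{Tr}A|/4$. The score is therefore at most
$$|\tau|\big(\gamma^2-m\delta^2/2\big)=|\tau|(9\gamma^2-1)/8\le0 .$$
For $\gamma<1/3$ this is negative when $\tau\ne0$. When $\tau=0$, the score is $-\delta\sum_i\theta_i<0$.

In case (ii), the score is at most $\sigma_k\max\{\gamma,\delta\}-\delta\sum_{i\le m}\sigma_i$. This is negative, because $m\delta>\max\{\gamma,\delta\}$ and $\sigma_1>0$.

Finally, the pairs $(\Theta,W)$ with $\|\Theta\|=1$ form a compact set. For $\gamma<1/3$ the open sets $\{\langle W,X_P\rangle<0\}$ cover it, so finitely many of them do. Scaling handles every other nonzero $\Theta$. □

### 6.4. The Proof of Proposition 4

For $q\le4/5$, let $\rho(q)=2-q+\sqrt{(1-q)(4-q)}\in[2,4]$. It satisfies
$$\rho(4-\rho)=q(1+2\rho),\qquad1+2\rho=\Gamma(q)^{-2}.\tag{11}$$
For $q\ge4/5$, let $\rho(q)=2$.

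**Upper bound.** Put $q=r/k$, $\rho=\rho(q)$ and $\Lambda=\Gamma(q)^{-2}$. The bracket in $S_t$ is always at least $q\Lambda p_i$, and it is at least $\Lambda$ when $p_i=1$.

Let $\theta$ be the $k$th largest entry of $y$, and let $j$ entries exceed it. By (a), these entries have $p_i=1$, and the remaining mass $k-j$ lies on entries equal to $\theta$. Since $q(k-j)\ge r-j$,
$$S_t\ge\Lambda\Big(\sum_{y_i>\theta}y_i^2+q(k-j)\theta^2\Big)\ge\Lambda\sum_{i\le r}y_i^2 .$$
Suppose $\langle U,X_t\rangle\ge\gamma>0$ for all $t$, with $U$ of unit norm and rank at most $r$. Then $\sum_{i\le r}\sigma_i^2\ge\gamma^2t^2$, so $S_t\ge\Lambda\gamma^2t^2-O(t^{3/2})$. By Proposition 7, the run is finite when $\gamma>\Gamma(q)$.

**Lower bounds.** In the run (5), let $\sqrt r\,U$ be the projection on the span of $e_i+e_{k+i}$, $i\le r$. Its margin is $\frac12\sqrt{r/k}$. This also settles the limit for $q\ge4/5$.

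Now let $r/k\to q<4/5$. Put $n=\lfloor\rho(q)m\rfloor$ and $\varrho=n/m$, so that $2<\varrho\le4$ for large $k$. Define $\beta>0$ by $\beta^{-2}=(\varrho+2)(\varrho-1)$. We use examples
$$\beta\big(\sqrt{\varrho-2}\oplus B/\sqrt m\big),$$
where $B$ is diagonal of size $n$.

In the first round, $B=I+\mathrm{diag}(\eta)$, with the $\eta_i>0$ small and $\eta_i\pm\eta_j$ irrational for $i\ne j$. In later rounds, $B=2I-\varrho P$ for a coordinate projection $P$ of rank $m$. All these examples have norm at most 1, and $\mathrm{Tr}B\ge n$.

The sum $A_t$ of the first $t$ matrices $B$ has diagonal entries of distinct moduli, each at most $2t$. For large $k$, the truncation therefore keeps the first entry and the $m$ entries of $A_t$ of largest modulus. Choose $P$ to include the kept positive entries and exclude the kept negative ones, which is possible since $n\ge2m$. Because $\varrho-2\le2$ and $\mathrm{Tr}A_t\ge nt$, the next score is at most
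$$\beta^2(\varrho-2)\Big(t-\frac1m\sum_{i\text{ kept}}|(A_t)_{ii}|\Big)\le0 .$$
So the run is infinite.

There is a projection $Q$ of rank $r-1$ in $\mathbb R^n$ with constant diagonal, by the Schur–Horn theorem (Horn, 1954). Let $U$ be $\sqrt{\varrho-2}\oplus Q/\sqrt m$, scaled to unit norm. Its squared margin is at least
$$\frac{\varrho-2+(r-1)/m}{(\varrho+2)(\varrho-1)}\ \longrightarrow\ \frac{\rho-2+q}{(\rho+2)(\rho-1)}=\Gamma(q)^2,$$
where $\rho=\rho(q)$ and the equality follows from (11). □

## 7. Conclusion

We determined how much margin the dual truncation algorithm needs at every rank, for examples in the Frobenius unit ball. From rank 3 on, the threshold on the trace norm margin stays at $1/3$, and the worst case mistake bound above it is $\exp(\pi/(3\sqrt{\gamma-1/3}))$ up to constant factors. Two questions remain open: the exact growth rate near the threshold for $k\le2$, and the exact value of $\gamma_{r,k}$ for general finite $r$ and $k$.
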